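# THE PRICE OF ANY POOLED REPORT: A SPECTRAL MINIMAX LAW FOR CATE LEARNING WITH HIDDEN ASSIGNMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which summaries of hidden treatment assignments permit estimation of the conditional average treatment effect (CATE), and at what cost? Each of $G$ pools releases one bit, computed from its $k$ assignments by an arbitrary rule and corrupted by an unknown channel. For $m$ pools the uncorrupted bit is also observed. The minimax rate was known for the OR rule at fixed $k$. We determine it for every rule, every known propensity score with overlap, and every Hölder exponent $\beta$. The risk is an explicit function of the rule's Fourier level weights, with separate costs for the shape, sign, and scale of the effect. The constants depend on neither the rule nor the pool size, provided the validated bit is nondegenerate when $m>0$. We then solve two further problems. Among reports exactly independent of any $q$ assignments, the best rate under constant propensity and without validation is $G^{-2\beta/(2(q+1)\beta+d)}+G^{-1/(q+2)}$, where $d$ is the covariate dimension. We also find the minimax rate when the rule itself is unknown. At fixed $k$, uniformly consistent estimation is then possible exactly when $G$ times the propensity variance diverges.

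## 1. Introduction

A data holder who withholds individual treatment labels must decide what to release in their place. Anonymous (2027) analyzed one choice: a noisy report of whether anyone in a pool was treated. For fixed pool size, $\beta\le1$, and propensity variance at least $\sigma_0$, that paper obtains the minimax risk

$$G^{-\alpha}+\{G(1+m+G\sigma_0)\}^{-1/2},\qquad \alpha=\frac{2\beta}{2\beta+d}.$$

This is the price of one mechanism, and that mechanism hides assignments imperfectly: a negative OR report is evidence about every member. Could another report be more accurate? Can a report that reveals nothing about any individual still support estimation? Must the analyst be told how it was computed?

Answering these questions requires a risk law covering all rules at once. Theorem 1 gives such a law. The rule and the design enter only through $k+1$ numbers $w_0,\dots,w_k$, which under constant propensity are rescaled Fourier level weights. The shape of the CATE is learned from the most informative level. Its sign requires an odd level. Its scale requires two different levels, because a single level cannot separate effect size from channel quality. Validation and propensity heterogeneity both act as level zero.

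For example, take constant propensity $1/2$ and no validation. OR has calibration cost $G^{-1/2}$. Majority has cost $G^{-1/3}$, however large the pool. Reporting one randomly chosen member's assignment does not permit consistent estimation at all.

Because the constants are uniform, the law can be optimized over rules and pool sizes. Theorem 2 does so under a perfect hiding constraint. It also shows that the OR rate is optimal among all one-bit rules under constant propensity. Theorem 3 removes knowledge of the rule. With fixed positive propensity variance, any nonconstant Boolean rule supports the full-label rate $G^{-\alpha}$, even if it is kept secret.

## 2. Observation model and risk

We keep the causal model of Anonymous (2027) and change the report. The $kG$ individuals are iid, with $X\in[0,1]^d$ and $|Y(a)|\le B$. Given $X$, the assignment $A$ is Bernoulli$(e(X))$ and independent of the potential outcomes. We observe $X$ and $Y=Y(A)$. The propensity $e$ is known, measurable, and valued in $[\eta,1-\eta]$.

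A *rule* is any function $f:\{0,1\}^k\to[0,1]$. Given all member variables, the pool's true status $T$ is Bernoulli$(f(A_1,\dots,A_k))$. The report $S$ depends on the pool only through $T$, and pools are independent. The common sensitivity $s$ and specificity $z$ are unknown, with

$$\kappa\le s,z\le1-\kappa,\qquad c:=s+z-1\ge\kappa,\qquad 0<\kappa<1/3.$$

We observe $S$ for all pools, and $T$ for $m\le G$ pools chosen independently of the data.

Fix $v\in(0,1/4]$. **When $m\ge1$, we assume $\operatorname{Var}(T)\ge v$.** Nothing is assumed about $f$ when $m=0$. At fixed $k$, every nonconstant Boolean rule qualifies with $v=\eta^k/2$.

The CATE $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ lies in the Hölder ball $\mathcal H=\{\|\tau\|_{C^\beta}\le L\}$, where $\beta>0$. No other function needs to be smooth. Unmarked norms and inner products are in $L^2(P_X)$, and the risk is $\mathbb E\|\widehat\tau-\tau\|^2$.

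A *design* is a pair $(P_X,e)$. It is *regular* if $P_X$ dominates $v$ times Lebesgue measure. For a given design, $R^*(f)$ is the minimax risk over outcome laws and channels. Write

$$p=\mathbb Ee(X),\qquad \sigma=\operatorname{Var}e(X),\qquad K=\{\eta(1-\eta)\}^{-1}.$$

Unless stated otherwise, $C$ and the constants in $\lesssim,\asymp$ depend only on the fixed inputs $(B,\eta,\kappa,d,\beta,L,v)$. These do not include $k$ or $f$.

## 3. The cost of an arbitrary report

### 3.1 The main minimax risk law

Let $F$ be the multilinear extension of $f$, and let $\partial_IF$ be its mixed derivative in the coordinates $I$. With $\mathbf e=(e(X_1),\dots,e(X_k))$, define the *spectrum*

$$w_0=\operatorname{Var}F(\mathbf e),\qquad w_j=\sum_{|I|=j}\mathbb E\{\partial_IF(\mathbf e)\}^2\quad(1\le j\le k).$$

At effect size $\theta$, define the information at each level and the calibration information by

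$$N_0=1+m+Gw_0,\qquad N_j=Gw_j\theta^{2j}\ \ (j\ge1),\qquad 
\mathcal I(\theta)=\max_{0\le i<j\le k}(j-i)^2\min\{N_i,N_j\}.$$

At fixed $k$, $\mathcal I(\theta)$ has the order of the second largest $N_j$. Reading negative powers of zero as $\infty$, set

$$r_{\rm shape}=1\wedge\min_{j\ge1}(Gw_j)^{-\frac{2\beta}{2j\beta+d}},\qquad
r_{\rm sign}=1\wedge\min_{j\ \rm odd}(Gw_j)^{-1/j},\qquad
r_{\rm scale}=\sup_{0<\theta\le1}\frac{\theta^2}{1+\mathcal I(\theta)}.$$

**Theorem 1 (Minimax risk for every rule).** *Let $r=r_{\rm shape}+r_{\rm sign}+r_{\rm scale}$. There are positive constants depending only on the fixed inputs such that, for all $k,f,G,m$ and every regular design,*

$$C_{\rm low}\,r\le R^*(f)\le C_{\rm up}\,r.\tag{1}$$

*The upper bound holds for every design, regular or not, and is attained by an estimator that is not given $P_X$ or the spectrum.*

The lower bound holds separately for each propensity function, and it uses the complete validation records. Appendix A gives the proof.

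### 3.2 Benchmark rules

**Corollary 1 (Three exponents).** *Fix a nonconstant rule and a regular design with constant propensity. Let $j_1<j_2$ be the two lowest levels with $w_j>0$, and let $j_{\rm o}$ be the lowest odd one. Set a missing level to $\infty$, with $1/\infty=0$. With constants that may depend on $f$ and $p$,*

$$R^*(f)\asymp G^{-\frac{2\beta}{2j_1\beta+d}}+G^{-1/j_{\rm o}}+G^{-1/j_2}(1+m)^{-1+1/j_2}.$$

Without validation, uniform consistency is therefore possible exactly when the rule has at least two levels, one of them odd. When $j_1=1$, the rate $G^{-\alpha}$ is recovered exactly when $1+m\gtrsim G^{(\alpha-1/j_2)/(1-1/j_2)}$.

Table 1: Consequences of Theorem 1, derived in Appendix B.

| Rule | Setting | Risk order |
|---|---|---|
| OR | fixed $k\ge2$ | $G^{-\alpha}+\{G(1+m+G\sigma)\}^{-1/2}$ |
| Majority | $p=1/2$, uniformly in odd $k\ge3$ | $G^{-\alpha}+G^{-1/3}(1+m+G\sigma)^{-2/3}$ |
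| One random member | uniformly in $k$ | $(1+G/k)^{-\alpha}+(1+m+G\sigma/k)^{-1}$ |
| Parity | $e\equiv1/2$, fixed odd $k$ | $G^{-2\beta/(2k\beta+d)}+(1+m)^{-1}$ |
| Parity | $e\equiv1/2$, even $k$ | $1$ |

The first row recovers Proposition 1 of Anonymous (2027).

### 3.3 Why there are three costs

For a test function $\phi$, level $j$ supplies an observable moment with mean $cw_jt^j$, where $t\approx\langle\tau,\phi\rangle$. Its standard error is roughly $(w_j/G)^{1/2}$. Varying $\phi$ within one level recovers $\tau$ up to a scalar. Even levels are unchanged by $t\mapsto-t$, which produces the sign cost. Any one level can be held fixed by moving $c$ and $t$ together, so the scale must be learned from the others.

The difficulty is to make this argument uniform. There may be exponentially many interactions, the outcome regressions cannot be estimated uniformly, and validated probabilities can be exponentially small in $k$. A generating-function identity handles the first two problems. Forward and reverse hypercontractivity handle the third.

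## 4. How much does perfect hiding cost?

Take constant propensity $p$. Call a rule *$q$-hiding* if $T$ is independent of $(A_i)_{i\in I}$ whenever $|I|\le q$. A $1$-hiding report alone says nothing about any individual. A $q$-hiding report keeps that property for an observer who knows $q-1$ other assignments.

**Theorem 2 (Optimal hiding).** *Fix $q\ge0$ and a regular design with constant propensity. Take the infimum over all pool sizes and all $q$-hiding rules allowed in Section 2. With constants depending also on $q$,*

$$\inf_{k,f}R^*(f)\asymp G^{-\frac{2\beta}{2(q+1)\beta+d}}+G^{-\frac1{q+2}}\times
\begin{cases}(1+m)^{-\frac{q+1}{q+2}},&q\text{ even},\\ 1,&q\text{ odd}.\end{cases}$$

*The order is attained with $k=q+2$ by*

$$f(x)=\frac12+\frac14\prod_{i\le q+1}(x_i-p)+\frac14\prod_{i\le q+2}(x_i-p).$$

Perfect hiding of any fixed order is thus compatible with a polynomial rate, and larger pools cannot improve that rate. For odd $q$, even validating every pool cannot improve it, because the sign remains hard to learn.

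For example, let $d=\beta=1$ and $m=0$. The optimal rates for $q=0,1,2$ are $G^{-1/2}$, $G^{-1/3}$, and $G^{-1/4}$. For $q=2$, validating $G^{1/21}$ pools improves the rate to $G^{-2/7}$.

Hiding here is a property of the report. Outcomes carry information about assignments, and a report combined with outcomes can carry more.

## 5. Must the analyst know the rule?

Suppose the analyst knows only that the report depends on the assignments. This covers a secret rule and an assay with unknown dilution.

**Theorem 3 (Unknown rule).** *Fix $k\ge2$ and $m=0$. Let $f$ be unknown, subject only to $\operatorname{Var}f(A)\ge K^{-k}/4$; this includes every nonconstant Boolean rule. For every regular design, the minimax risk over rules, channels, and outcome laws has order $r_1+r_2$, where*

$$r_1=\min\Big\{(G\sigma^{k-1})^{-\alpha},\,G^{-\frac{2\beta}{2k\beta+d}}\Big\},\qquad
r_2=\min\Big\{1,\,(G\sigma^{k-1})^{-1},\,(G\sigma)^{-\frac1{k-1}}\Big\}.$$

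*The constants depend also on $k$. The estimator does not need $P_X$.*

The risk tends to zero exactly when $G\sigma\to\infty$, and it has order $G^{-\alpha}$ when $\sigma$ is bounded below. The lower bound already holds for one publicly known rule. In the worst case, secrecy of the rule therefore costs only a constant factor.

## 6. Related work

The closest work is Anonymous (2027). We take from it the observation model, centering by a reference pool, and the plan of finding a direction before calibrating a scalar. Its moments $bt$ and $bt^2$ correspond to our first two levels. Our scale lower bound extends its joint perturbation of effect and channel, a device it traces to Johannes and Schwarz (2013).

Kennedy et al. (2024) and Liu and Neykov (2026) give pointwise and global CATE rates with observed treatments. Zhou and Tchetgen Tchetgen (2024) study a hidden treatment with individual-level proxies. In learning from general aggregates, Zhang et al. (2020) prove consistency up to an equivalence relation. Wang et al. (2023) give learnability conditions and classification error bounds, including for unknown aggregation functions. These results do not give matching rates as a function of the rule under an unknown channel.

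The principle that the lowest nonvanishing degree governs difficulty appears in planted satisfiability (Feldman et al., 2018), single-index models (Damian et al., 2024), and weak-signal latent models (Perry et al., 2019; Balanov et al., 2026). Here the second-lowest and lowest odd levels also enter the rate. Under uniform inputs, $q$-hiding is correlation immunity (Siegenthaler, 1984), whose spectral characterization is due to Xiao and Massey (1988). Our direction estimate is a form of real phase retrieval (Eldar and Mendelson, 2014) based on medians of means (Lugosi and Mendelson, 2019).

## 7. Discussion

The spectrum determines, up to constants, how accurately the CATE can be learned from a one-bit report. Choosing a report thereby becomes an explicit optimization problem.

The results assume known propensities, independent assignments, fixed overlap and channel bounds, and nondifferential errors. Theorem 1 is not uniform over validated statuses with vanishing variance, and Theorem 3 is not uniform in $k$. The estimator searches an exponentially large net. It establishes what is statistically attainable, and we make no claim about computational efficiency or small-sample performance.

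**Appendix organization.** Appendix A proves Theorem 1. Appendix B derives Corollary 1, Table 1, and Theorem 2. Appendix C proves Theorem 3.

## Appendix A: The spectrum determines the minimax risk

P1 records the algebra of the spectrum. P2–P3 prove the lower bound, and P4–P9 prove the upper bound. Throughout, we condition on the validation indices.

### P1. Spectral identities

Put $\mathbf p=(p,\dots,p)$ and $a_l=\sum_{|J|=l}\{\partial_JF(\mathbf p)\}^2$. Multilinearity gives

$$F(x)=\sum_J\partial_JF(\mathbf p)\prod_{i\in J}(x_i-p).$$

Distinct products are orthogonal when the coordinates are independent with mean $p$. Applying this to $F$ and its derivatives gives

$$w_j=\sum_{l\ge\max(j,1)}\binom lj\sigma^{l-j}a_l,\qquad\text{hence}\qquad \sigma a_1\le w_0\le\sigma w_1.\tag{A1}$$

Let $(\xi_i,\xi_i')$ be iid square-integrable pairs with both means equal to $p$. Then $\mathbb EF(\xi)=F(\mathbf p)$, and

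$$\operatorname{Cov}\{F(\xi),F(\xi')\}=\sum_{l\ge1}a_l\operatorname{Cov}(\xi_1,\xi_1')^l=\sum_{j\ge0}w_j\{\operatorname{Cov}(\xi_1,\xi_1')-\sigma\}^j.\tag{A2}$$

Expanding instead around $\mathbf e$, conditionally on the pool's covariates $\mathbf X$, gives

$$\sum_{I\ne\emptyset}\{\partial_IF(\mathbf e)\}^2\prod_{i\in I}e_i(1-e_i)=\operatorname{Var}\{f(A)\mid\mathbf X\}\le F(\mathbf e)\{1-F(\mathbf e)\}.\tag{A3}$$

Thus $Q_j:=\sum_{|I|=j}\{\partial_IF(\mathbf e)\}^2\le K^j$ for $j\ge1$. In particular,

$$w_j\le K^j,\qquad r_{\rm shape}\ge K^{-1}G^{-\alpha}\ge (KG)^{-1}.\tag{A4}$$

### P2. Divergences for the complete observation law

Fix the design, a function $|\psi|\le1$, and $|\theta|\le1$. Let $R$ be a uniform sign independent of $X$, set $Y=BR$, and let

$$\Pr(A=1\mid X,R)=e(X)+\theta u(X)R,\qquad u=e(1-e)\psi.$$

This is a valid law with propensity $e$. It is realized in the causal model by drawing $Y(a)$ from the law of $Y$ given $(X,A=a)$, independently of $A$ given $X$. Its CATE is $\operatorname{Cov}(A,Y\mid X)/\{e(1-e)\}=B\theta\psi$. The law of $(X,Y)$ does not depend on $(\theta,\psi)$.

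Within a pool,

$$\Phi(\theta):=\Pr(T=1\mid\mathbf X,\mathbf R)=\sum_{j\ge0}\theta^j\Phi_j,\qquad \Phi_j=\sum_{|I|=j}\partial_IF(\mathbf e)\prod_{i\in I}u_iR_i.$$

The $\Phi_j$ are orthogonal given $\mathbf X$. Since $u^2\le e(1-e)$, the definition of $w_j$ and (A3) give

$$\mathbb E\Phi_j^2\le w_j\ \ (j\ge1),\qquad \sum_{j\ge1}\mathbb E[\Phi_j^2\mid\mathbf X]\le\Phi_0(1-\Phi_0).\tag{A5}$$

Write $\mu=\mathbb ET=F(\mathbf p)$, and let $d_H$ denote Hellinger distance.

**Lemma A.1 (validated statuses).** *Suppose $\operatorname{Var}T\ge v$, and let $V_\theta$ be the law of $(\mathbf X,\mathbf R,T)$. For $|\theta|,|\theta'|\le1/3$,*

$$\mathrm{KL}(V_\theta\|V_0)\lesssim\sum_{j\ge1}w_j\theta^{2j},\qquad d_H^2(V_\theta,V_{\theta'})\lesssim\sum_{j\ge1}3^jw_j(\theta^j-\theta'^j)^2.$$

*Proof.* Let $\mathcal E=\{|\Phi_0-\mu|\le v/2\}$, an event determined by $\mathbf X$. On $\mathcal E$, both $\Phi_0$ and $1-\Phi_0$ are at least $v/2$. Chebyshev's inequality and (A1) give $\Pr(\mathcal E^c)\lesssim w_0\le w_1$.

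Given $\mathbf X$, the chi-square divergence from $V_0$ is

$$\sum_{j\ge1}\theta^{2j}\,\frac{\mathbb E[\Phi_j^2\mid\mathbf X]}{\Phi_0(1-\Phi_0)}.$$

On $\mathcal E$ the denominator is bounded below. On $\mathcal E^c$ the sum is at most $\theta^2$, by (A5). Averaging proves the first claim.

For the second claim, let $\mathsf T_\theta$ multiply the degree-$j$ part of a function of uniform signs by $\theta^j$. We use two inequalities that hold in every dimension:

- Bonami's inequality: $\|g\|_4^2\le\sum_j3^j\|g^{=j}\|_2^2$, where $g^{=j}$ is the degree-$j$ part of $g$ (O'Donnell, 2014, Chapter 9).
- Reverse hypercontractivity: $\|\mathsf T_\theta g\|_{-2}\ge\|g\|_{1/2}$ for $g\ge0$ and $\theta^2\le1/6$ (Borell, 1982). Negative $\theta$ follows by reversing all signs.

Condition on $\mathbf X$. We have $\Phi(\theta)=\mathsf T_\theta\Phi(1)$ and $0\le\Phi(1)\le1$, so $\|1/\Phi(\theta)\|_2\le\Phi_0^{-2}$. The same argument applies to $1-\Phi$. On $\mathcal E$, Cauchy–Schwarz bounds the conditional squared Hellinger distance by

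$$\mathbb E\left[\frac{\{\Phi(\theta)-\Phi(\theta')\}^2}{\Phi(\theta)\{1-\Phi(\theta)\}}\,\middle|\,\mathbf X\right]\lesssim\|\Phi(\theta)-\Phi(\theta')\|_4^2\le\sum_{j\ge1}3^j(\theta^j-\theta'^j)^2\,\mathbb E[\Phi_j^2\mid\mathbf X].$$

On $\mathcal E^c$ we use Glaeser's classical argument for square roots. Put $Z=\sup_{|x|\le2/3}|\Phi''(x)|$. Then $Z\le\sum_{j\ge2}j^2(2/3)^{j-2}|\Phi_j|$, so $\mathbb E[Z^2\mid\mathbf X]\le C$. For $|x|\le1/3$ and $y=\sqrt{\Phi(x)}/3$, Taylor's formula gives

$$0\le\Phi(x\pm y)\le\Phi(x)\pm y\Phi'(x)+Zy^2/2.$$

Hence $|\Phi'|\le(3+Z)\sqrt\Phi$, and $\sqrt\Phi$ is $(3+Z)$-Lipschitz on $[-1/3,1/3]$. So is $\sqrt{1-\Phi}$. The contribution of $\mathcal E^c$ is therefore at most $C(\theta-\theta')^2\Pr(\mathcal E^c)\lesssim w_1(\theta-\theta')^2$. ∎

Now put $c_0=(1-\kappa)/2$. For $0\le c-c_0\le(1-3\kappa)/4$, the channel

$$s=\tfrac{3-\kappa}4+(c-c_0)(1-\mu),\qquad z=\tfrac{3-\kappa}4+(c-c_0)\mu$$

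is admissible and has contrast $c$. Under it, $\Pr(S=1\mid\mathbf X,\mathbf R)$ equals $c\{\Phi(\theta)-\mu\}$ plus a constant free of $(c,\theta)$, and lies in $[\kappa,1-\kappa]$.

For an unvalidated pool, the chi-square divergence is thus at most a constant times the mean squared difference of these probabilities. For a validated pool, changing the channel costs $C(c-c')^2$ in squared Hellinger distance, and Lemma A.1 covers the change in $\theta$. Summing over pools, the complete data laws satisfy

$$\mathrm{KL}(P_{\theta,c_0}\|P_{0,c_0})\lesssim G\sum_{j\ge1}w_j\theta^{2j},\tag{A6}$$

$$d_H^2(P_{\theta,c},P_{\theta',c'})\lesssim N_0(c-c')^2+\sum_{j\ge1}w_j\big\{G(c\theta^j-c'\theta'^j)^2+m3^j(\theta^j-\theta'^j)^2\big\}.\tag{A7}$$

Lemma A.1 is not needed when $m=0$.

### P3. Three lower bounds

Let $\theta_0>0$ be a sufficiently small constant. We use the two-point and Fano arguments in Tsybakov (2009, Chapter 2).

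**Shape.** Put $\varepsilon^2=r_{\rm shape}$, so that $Gw_j\varepsilon^{2j}\le\varepsilon^{-d/\beta}$ for all $j\ge1$. Place smooth bumps on $\lceil16\varepsilon^{-1/\beta}\rceil^d$ equal cubes. The Varshamov–Gilbert bound gives $M\ge4$ functions with

$$|\psi_l|\le1,\qquad\|\varepsilon\psi_l\|_{C^\beta}\lesssim1,\qquad\|\psi_l-\psi_{l'}\|\gtrsim1\ \ (l\ne l'),\qquad\log M\gtrsim\varepsilon^{-d/\beta}.$$

The separation uses regularity of the design. At $\theta=\theta_0\varepsilon$ the CATEs lie in $\mathcal H$. By (A6), each divergence from the common null is at most $C\theta_0^2\varepsilon^{-d/\beta}$. Fano's inequality gives $R^*\gtrsim\varepsilon^2$.

**Sign.** Take $\psi=1$, contrast $c_0$, and effect parameters $\pm\theta_0\sqrt{r_{\rm sign}}$. Even levels cancel in (A7), and $Gw_jr_{\rm sign}^j\le1$ for odd $j$. Thus $d_H^2\lesssim\theta_0^2$ and $R^*\gtrsim r_{\rm sign}$.

**Scale.** Fix $\theta\in(0,1]$, write $\mathcal I=\mathcal I(\theta)$, and let $j_*$ maximize $N_j$ over $0\le j\le k$. Then

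$$(j-j_*)^2N_j\le\mathcal I\quad\text{for all }j.$$

Put $h=\theta_0/\sqrt{1+\mathcal I}$. Since $N_0\ge1$, we have $j_*h\le\theta_0$. With $\psi=1$, compare the admissible effect and contrast pairs

$$(\theta_0\theta,\ c_0)\qquad\text{and}\qquad(\theta_0\theta e^{-h},\ c_0e^{j_*h}).$$

Because $|e^{(j_*-j)h}-1|\le2|j-j_*|h$, the first two parts of (A7) total at most

$$Ch^2\sum_{j\ge0}\theta_0^{2j}(j-j_*)^2N_j\lesssim h^2\mathcal I.$$

For the last part, (A4) gives $mw_j\theta^{2j}\le K^j\min(N_0,N_j)\le K^j\mathcal I/j^2$. That part is therefore at most $h^2\mathcal I\sum_{j\ge1}(3K\theta_0^2)^j$. Hence $d_H^2\lesssim\theta_0^2$. The squared separation of the CATEs has order $\theta^2/(1+\mathcal I)$. Taking the supremum over $\theta$ gives $R^*\gtrsim r_{\rm scale}$.

### P4. A polynomial tail bound suffices

We will construct $\widetilde\tau$, valued in $[-L,L]$, such that

$$\Pr\{\|\widetilde\tau-\tau\|^2>\lambda^\omega r\}\le1/\lambda\qquad\text{for all }\lambda\ge\lambda_0.\tag{A8}$$

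Here $\omega$ is an absolute integer, and $\lambda_0$ depends only on the fixed inputs. The construction does not use $\lambda$.

To see that this suffices, set $M=2\omega+3$. If $G<M$, return zero and use (A4). Otherwise form $M$ disjoint groups of $\lfloor G/M\rfloor$ pools, using $\lfloor m/M\rfloor$ validations in each. This increases $r$ by a factor of at most $2M$. Let $\widehat\tau$ be the pointwise median of the $M$ independent estimates.

If more than half have loss at most $x$, the median lies pointwise within their range, so its loss is at most $Mx$. Therefore

$$\Pr\{\|\widehat\tau-\tau\|^2>2M^2\lambda^\omega r\}\le2^M\lambda^{-\omega-2}.$$

Integration gives $\mathbb E\|\widehat\tau-\tau\|^2\lesssim r$.

It remains to prove (A8). Put $\varepsilon^2=r_{\rm shape}$. The loss is bounded, so we may assume

$$\varepsilon\le\lambda^{-4},\qquad\text{and hence }G\gtrsim\lambda^8.\tag{A9}$$

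Write $x\preceq y$ for $x\le\lambda^{O(1)}y$, and $x\preceq_jy$ for $x\le\lambda^{O(j+1)}y$, with absolute constants in the exponents.

Use six folds, each containing $n=\lfloor G/12\rfloor$ pairs of a primary pool and a reference pool. The estimator returns zero if any step is undefined.

### P5. Observable moments at every level

For a bounded test function $\phi$, let $g=Y\phi(X)/\{e(X)(1-e(X))\}$. Let $\Delta g_i$ and $\Delta e_i$ be the differences between the $i$th primary and reference members. For a real number $b$, define

$$\gamma_i=\Delta g_i-b\,\Delta e_i,\qquad H_j=\sum_{|I|=j}\partial_IF(\mathbf e)\prod_{i\in I}\gamma_i\quad(j\ge1).$$

Also set $H_0=F(\mathbf e)-F(\mathbf e')$ and $Q_0=H_0^2/2$. Here $\mathbf e$ and $S$ belong to the primary pool, and $\mathbf e'$ to the reference pool.

**Lemma A.2 (moment identities).** *Put $\nu=\mathbb E\gamma_1^2$, $\zeta=\operatorname{Cov}(\gamma_1,e_1)$, and $t=\langle\tau,\phi\rangle+\zeta$. For all $j\ge0$,*

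$$\mathbb E[SH_j]=cw_jt^j,\qquad \mathbb EH_j^2\le\{C(1+\nu)\}^{j+1}(w_j+\zeta^2).$$

*Proof.* Given all member variables, $S$ has mean $1-z+cF(A)$. This gives $\mathbb E[SH_0]=cw_0$, and clearly $\mathbb EH_0^2=2w_0$.

For $j\ge1$, $H_j$ is the coefficient of $x^j$ in $F(\mathbf e+x\gamma)$. It has mean zero, since $\mathbb E\gamma_i=0$. Randomization gives $\mathbb E[(A-e)g]=\langle\tau,\phi\rangle$, so $\operatorname{Cov}(A_1,e_1+x\gamma_1)=\sigma+xt$. By (A2),

$$\operatorname{Cov}\{F(A),F(\mathbf e+x\gamma)\}=\sum_jw_jt^jx^j,$$

which proves the first identity.

Again by (A2), $\mathbb EH_j^2$ is the coefficient of $x^jy^j$ in $\sum_lw_l\{(x+y)\zeta+xy\nu\}^l$. Only $j\le l\le2j$ contribute. The term $l=j$ gives $w_j\nu^j$. Each other term gives at most

$$(3K)^l\zeta^{2(l-j)}\nu^{2j-l}\le(3K)^l\zeta^2\nu^{j-1},$$

because $\zeta^2\le\nu$. Summing proves the bound. ∎

The rough outcome regressions therefore affect the mean only through the scalar $\zeta$. We choose $b$ to make it small.

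Suppose $\|\phi\|\le C$, and put $\zeta_0=\operatorname{Cov}(g,e)$, so that $|\zeta_0|\le C\sqrt\sigma$. The variables $\Delta g_1\Delta e_1/2$ and $(\Delta e_1)^2/2$ have means $\zeta_0$ and $\sigma$. Their variances are at most $C$ and $\sigma$.

**Lemma A.3 (choice of $b$).** *Suppose $|\widehat\zeta_0-\zeta_0|\le\Lambda\delta$ and $|\widehat\sigma-\sigma|\le\Lambda\delta\sqrt\sigma$, where $\Lambda\ge1$, $\delta>0$, and $\widehat\sigma\ge0$. Then $b=\widehat\zeta_0/(\widehat\sigma+\delta^2)$ gives $\nu\le C\Lambda^4$ and $|\zeta|\le C\Lambda^3\delta$.*

*Proof.* Put $y=(\widehat\sigma+\delta^2)^{1/2}$. Since $|\sqrt{\widehat\sigma}-\sqrt\sigma|\le\Lambda\delta$, we have $\sqrt\sigma\le2\Lambda y$. Thus $|b|\le C\Lambda/y$ and $b^2\sigma\le C\Lambda^4$, which bounds $\nu$. Finally,

$$\zeta=\zeta_0-b\sigma=(\zeta_0-\widehat\zeta_0)+b(y^2-\sigma),\qquad|y^2-\sigma|\le3\Lambda^2\delta y.\qquad∎$$

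### P6. Selecting a level

Let $\widehat w_j$ be the mean of $Q_j$ on fold 1. We have $0\le Q_j\le K^j$ and $\mathbb EQ_j=w_j$. By Chebyshev's inequality, outside an event of probability $\sum_jK^j\lambda^{-2j-2}\lesssim\lambda^{-2}$, every $j\ge0$ satisfies

$$n|\widehat w_j-w_j|\le\lambda^{j+1}\sqrt{nw_j},\qquad\big|\sqrt{n\widehat w_j}-\sqrt{nw_j}\big|\le\lambda^{j+1}.\tag{A10}$$

For $j\ge1$, if either $nw_j$ or $n\widehat w_j$ is at least $\lambda^{6j}$, the two are within a factor of two. Define

$$\widehat\varepsilon=\min_{j\ge1}(n\widehat w_j)^{-\beta/(2j\beta+d)}.$$

By (A9), the level attaining $r_{\rm shape}$ has $Gw_j\ge\lambda^{8j}$. Hence $\widehat\varepsilon\le C\varepsilon\le\lambda^{-3}$. The level $j$ attaining $\widehat\varepsilon$ then has $n\widehat w_j\ge\lambda^{6j}$, so

$$\tfrac12\le w_j/\widehat w_j\le2,\qquad n\widehat w_j\widehat\varepsilon^{\,2j}=\widehat\varepsilon^{\,-d/\beta}.\tag{A11}$$

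This level is used throughout P7.

### P7. Recovering the direction

Choose a symmetric sup-norm $\widehat\varepsilon$-net $\mathcal G\subset\mathcal H$ containing zero, with $\log|\mathcal G|\lesssim\widehat\varepsilon^{\,-d/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Set $D=\lceil C_1\widehat\varepsilon^{\,-d/\beta}\rceil$ and $\delta^2=D/n$. By (A11) and $\widehat w_j\le K^j$,

$$\delta^2\lesssim\widehat w_j\widehat\varepsilon^{\,2j}\lesssim\widehat\varepsilon^{\,2}.\tag{A12}$$

In particular, $D\le n$.

Every mean in this step is estimated by the median of $D$ block means. For a variable of variance $V$, the Chebyshev and Hoeffding inequalities bound the error by $3\delta\sqrt V$, except with probability $e^{-D/8}$. We apply this to at most $C|\mathcal G|^5$ variables, each conditionally on earlier folds. For a large enough constant $C_1$, all the bounds hold outside an event of probability $e^{-D/16}\lesssim\widehat\varepsilon\le\lambda^{-3}$.

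**Normalization.** For each $x\in\mathcal G-\mathcal G$, estimate $\|x\|^2$ on fold 2. Let $U(x)$ be the square root of the estimate plus $\widehat\varepsilon$. Since $\operatorname{Var}\{x(X)^2\}\le C\|x\|^2$,

$$\big|U(x)-\|x\|\big|\le C\widehat\varepsilon,\qquad \phi_x:=x/U(x)\ \text{ satisfies }\ \|\phi_x\|\le C.\tag{A13}$$

Our test functions are $\mathcal T=\{(\phi_x+\phi_y)/2:x,y\in\mathcal G-\mathcal G\}$.

**Unsigned measurements.** For each $\phi\in\mathcal T$, choose $b$ on fold 3 by Lemma A.3, with constant $\Lambda$. Then $\nu\le C$ and $|\zeta|\le C\delta$. On fold 4, estimate $\mathbb E[SH_j]$ by $\widehat h(\phi)$. Lemma A.2, (A11), and (A12) give

$$|\widehat h(\phi)-cw_jt^j|\le C^j\delta\sqrt{w_j+\delta^2}\le C^j\widehat w_j\widehat\varepsilon^{\,j}.$$

Define

$$\rho=\Big(\frac{cw_j}{2\widehat w_j}\Big)^{1/j}\tau,\qquad W(\phi)=\Big|\frac{\widehat h(\phi)}{2\widehat w_j}\Big|^{1/j}.$$

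The multiplier of $\tau$ lies in $[\kappa/4,1]$, so $\rho\in\mathcal H$. The inequality $\big||x|^{1/j}-|y|^{1/j}\big|\le|x-y|^{1/j}$ yields

$$\big|W(\phi)-|\langle\rho,\phi\rangle|\big|\le C\widehat\varepsilon.$$

Taking the root has removed all dependence on $j$ from the constant.

On fold 4, also estimate each $\langle x,\phi\rangle$, for $x\in\mathcal G$ and $\phi\in\mathcal T$, by $\ell(x,\phi)$. The errors are at most $C\delta$. Choose

$$\widehat\rho\in\arg\min_{x\in\mathcal G}\max_{\phi\in\mathcal T}\big||\ell(x,\phi)|-W(\phi)\big|.$$

**Recovery up to sign.** Let $\rho_0\in\mathcal G$ be within $\widehat\varepsilon$ of $\rho$. Comparison with $\rho_0$ shows that $\big||\langle\widehat\rho,\phi\rangle|-|\langle\rho_0,\phi\rangle|\big|\le C\widehat\varepsilon$ on $\mathcal T$. With $x=\widehat\rho-\rho_0$ and $y=\widehat\rho+\rho_0$, this says

$$\min\{|\langle x,\phi\rangle|,|\langle y,\phi\rangle|\}\le C\widehat\varepsilon\qquad(\phi\in\mathcal T).$$

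Two of the three functions $\phi_x$, $\phi_y$, $(\phi_x+\phi_y)/2$ satisfy the same alternative. By linearity, all three satisfy it with constant $3C$. Thus either $\|x\|^2/U(x)$ or $\|y\|^2/U(y)$ is at most $3C\widehat\varepsilon$. By (A13), $\min(\|x\|,\|y\|)\lesssim\widehat\varepsilon$.

It follows that $\tau$ is within $C\widehat\varepsilon$ of a multiple of $\widehat\rho$ with coefficient at most $4/\kappa$ in absolute value. Set $\phi=\phi_{\widehat\rho}$. The linear map $x\mapsto x-\langle x,\phi\rangle\phi$ has bounded norm. Its value at $\widehat\rho$ has norm

$$\|\phi\|(1+\|\phi\|)\,\big|U(\widehat\rho)-\|\widehat\rho\|\big|\le C\widehat\varepsilon.$$

We conclude that

$$\|\phi\|\le C,\qquad\|\tau-\langle\tau,\phi\rangle\phi\|\le C\varepsilon.\tag{A14}$$

### P8. Fitting one coefficient and the channel

Keep this $\phi$. Choose $b$ on fold 5 by Lemma A.3, using ordinary means and $\delta=n^{-1/2}$. Outside an event of probability $C\lambda^{-2}$, we have $\nu\le C\lambda^4$ and $|\zeta|\le C\lambda^3/\sqrt n$. By (A9), $t=\langle\tau,\phi\rangle+\zeta$ lies in a fixed interval $[-C_2,C_2]$.

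Let $\widehat h_j$ be the mean of $SH_j$ on fold 6. Apply Lemma A.2 and Chebyshev's inequality at $\lambda^{j+1}$ standard deviations. Outside a further event of probability $C\lambda^{-2}$,

$$n|\widehat h_j-cw_jt^j|\preceq_j\sqrt{1+nw_j}\qquad\text{for all }j\ge0.\tag{A15}$$

If $m\ge2$, validation supplies a second copy of level zero. Form $\lfloor m/2\rfloor$ pairs of validated pools, and replace $H_0$ and $Q_0$ by $T-T'$ and $(T-T')^2/2$. The required means are $c\operatorname{Var}T$ and $\operatorname{Var}T$, and both variances are at most $2\operatorname{Var}T$. Thus (A10) and (A15) hold for this copy with $(n,w_0)$ replaced by $(\lfloor m/2\rfloor,\operatorname{Var}T)$, except with probability $C\lambda^{-2}$. These statistics use no fitted quantity, so they may share pools with the folds.

Let $(\widehat c,\widehat t)$ minimize the following criterion over $[\kappa,1]\times[-C_2,C_2]$, with the validation copy included in the maximum:

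$$\max_{j\ge0}\left(\frac{n\,|\widehat h_j-c'\widehat w_jt'^j|}{\sqrt{1+n\widehat w_j}}\right)^{1/(j+1)}.\tag{A16}$$

The exponent prevents noisy high levels from dominating the fit. By (A10) and (A15), the criterion is $\preceq1$ at $(c,t)$, and hence at the minimizer.

Write $d_j=ct^j-\widehat c\,\widehat t^{\,j}$. Subtracting the two residuals gives $n\widehat w_j|d_j|/\sqrt{1+n\widehat w_j}\preceq_j1$. Also $|d_j|\preceq_j1$, because the parameters are bounded. Adding these bounds and using (A10) gives

$$\sqrt{1+Gw_j}\,|d_j|\preceq_j1\quad(j\ge0),\qquad\sqrt{N_0}\,|c-\widehat c|\preceq1.\tag{A17}$$

The second bound also uses the validation copy and $\operatorname{Var}T\ge v$.

### P9. Uniform inversion and integrated risk

**Lemma A.4.** *Let $\Lambda\ge1$, $c,c'\in[\kappa,1]$, and $|t|,|t'|\le\Lambda$. Suppose that*

$$\sqrt{N_0}\,|c-c'|\le\Lambda,\qquad\sqrt{Gw_j}\,|ct^j-c't'^j|\le\Lambda^j\quad(j\ge1).$$

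*Then $(t-t')^2\le C\Lambda^4(r_{\rm sign}+r_{\rm scale})$.*

*Proof.* By symmetry, assume $|t|\ge|t'|$. If $tt'\le0$, then $\kappa|t|^j\le|ct^j-c't'^j|$ for odd $j$. This gives $t^2\le(\Lambda/\kappa)^2r_{\rm sign}$, which suffices.

Otherwise put $h=\log(t/t')\ge0$, $x=\log(c'/c)$, and $\theta=\kappa|t|/(2\Lambda)\le1$. Evaluate $N_j$ and $\mathcal I$ at this $\theta$. The hypotheses imply

$$|x|\le(\Lambda/\kappa)N_0^{-1/2},\qquad|1-e^{x-jh}|\le2^{-j}N_j^{-1/2}\quad(j\ge1).$$

If $j^2N_j\ge1$, the last bound is at most $j2^{-j}\le1/2$, and so $|x-jh|\le N_j^{-1/2}$.

Suppose $\mathcal I\ge1$, and let $i<j$ attain it. Then $j^2N_j\ge1$. Also $N_i\ge1$, since otherwise the pair $(0,j)$ would give a larger value. Therefore

$$(j-i)h\le|x-ih|+|x-jh|\le(2\Lambda/\kappa)\min(N_i,N_j)^{-1/2},$$

so $h^2\le C\Lambda^2/\mathcal I$. Whether or not $\mathcal I\ge1$, we obtain

$$(t-t')^2\le t^2\min(1,h^2)\le C\Lambda^4\frac{\theta^2}{1+\mathcal I(\theta)}.\qquad∎$$

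By (A17), the lemma applies to $(c,t)$ and $(\widehat c,\widehat t)$ with $\Lambda=\lambda^{O(1)}$. Let $\widetilde\tau$ be $\widehat t\phi$ clipped to $[-L,L]$. Using (A14), $\zeta^2\preceq1/G$, and (A4),

$$\|\widetilde\tau-\tau\|^2\le C\{\varepsilon^2+\zeta^2+(\widehat t-t)^2\}\preceq r.$$

The exceptional events have total probability at most $C\lambda^{-2}\le1/\lambda$. This proves (A8) and completes the proof of Theorem 1. ∎

## Appendix B: Benchmark rules and optimal hiding

### 1. Proof of Corollary 1

Here $w_0=0$. Allowing constants to depend on the rule and $p$,

$$\mathcal I(\theta)\asymp\min\{G\theta^{2j_1},\ N_0+G\theta^{2j_2}\},$$

where the last summand is absent if $j_2=\infty$. Since $N_0\lesssim G$,

$$r_{\rm scale}\asymp\sup_{\theta\le1}\frac{\theta^2}{1+G\theta^{2j_1}}+\sup_{\theta\le1}\frac{\theta^2}{N_0+G\theta^{2j_2}}\asymp G^{-1/j_1}+G^{-1/j_2}N_0^{-1+1/j_2}.\tag{B1}$$

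The first term is absorbed by $r_{\rm shape}\asymp G^{-2\beta/(2j_1\beta+d)}$. Finally, $r_{\rm sign}\asymp G^{-1/j_{\rm o}}$. ∎

### 2. The entries of Table 1

For OR, $w_j\asymp1$ for $1\le j\le k$, and $w_0\asymp\sigma$ by (A1). Calculation (B1) applies with $(j_1,j_2)=(1,2)$.

For one random member, $F(x)=k^{-1}\sum_ix_i$. Thus $w_0=\sigma/k$, $w_1=1/k$, and higher weights vanish. For parity with $e\equiv1/2$, only level $k$ is present.

For majority, $a_2=0$, while $a_1$ and $a_3$ are bounded below uniformly in odd $k\ge3$ (O'Donnell, 2014, Section 5.3). By (A1) and (A4),

$$w_1\asymp w_3\asymp1,\qquad w_0\asymp\sigma,\qquad w_2\le3\sigma w_3.$$

Hence $\mathcal I(\theta)\gtrsim\min\{G\theta^2,N_0+G\theta^6\}$. For $\theta^2\le1/(4K)$, we also have

$$\mathcal I(\theta)\le N_0+\max_{j\ge2}j^2N_j\lesssim N_0+G\theta^6.$$

These two bounds give the stated order, as in (B1).

### 3. Proof of Theorem 2

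Under constant propensity,

$$\mathbb E[T\mid(A_i)_{i\in I}]=\sum_{J\subseteq I}\partial_JF(\mathbf p)\prod_{i\in J}(A_i-p).$$

A rule is therefore $q$-hiding exactly when $w_1=\dots=w_q=0$. The displayed rule has $\operatorname{Var}T=1/4$ and $w_{q+1}=w_{q+2}=1/16$, with all other weights zero. Its spectrum does not depend on $p$, and Corollary 1 gives the upper bound.

For any $q$-hiding rule and any $k$, the bound $w_j\le K^j$ gives

$$r_{\rm shape}\ge K^{-1}G^{-2\beta/(2(q+1)\beta+d)}.$$

For odd $q$, it also gives $r_{\rm sign}\ge K^{-1}G^{-1/(q+2)}$. For every $q$,

$$\mathcal I(\theta)\le(q+1)^2(1+m)+\max_{j\ge q+2}j^2G(K\theta^2)^j.$$

At $\theta^2=(4K)^{-1}\{(1+m)/(2G)\}^{1/(q+2)}$, the maximum is at most $1+m$. Thus

$$r_{\rm scale}\gtrsim G^{-1/(q+2)}(1+m)^{-(q+1)/(q+2)}.$$

The constant in Theorem 1 is free of $k$ and $f$, so these bounds survive the infimum. ∎

## Appendix C: Estimation without knowing the rule

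We now prove Theorem 3. All constants may depend on $k$.

### 1. One known rule supplies the lower bound

Take $f(x)=\frac12+\frac12\prod_i(x_i-p)$. It satisfies the variance condition, and $w_j=\frac14\binom kj\sigma^{k-j}$. The quantities $G\sigma^{k-j}\theta^{2j}$ are geometric in $j$, so a bound at two indices holds between them.

At $\theta^2=r_1$, they are at most $\theta^{-d/\beta}$ for $j=1$ and $j=k$. Hence $r_{\rm shape}\gtrsim r_1$.

At $\theta^2=r_2$, they are at most one for $j=1$ and $j=k-1$. Also $\min(G\sigma^k,G\theta^{2k})\le G\sigma^{k-1}\theta^2\le1$. Hence $\mathcal I(\theta)\lesssim1$ and $r_{\rm scale}\gtrsim r_2$. Theorem 1 gives the lower bound.

### 2. Moments that do not use the rule

As in P4, it suffices to prove (A8) with $r=r_1+r_2$. We may assume $r\le\lambda^{-8}$, and in particular $\sigma>0$. The steps below use a bounded number of fresh folds, each of size comparable to $G$.

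For nonempty $J\subseteq\{1,\dots,k\}$, put $c_J=c\,\partial_JF(\mathbf p)$. The expansion in P1 and the variance condition give a known constant $c_{\min}>0$ such that

$$c_{\min}\le\max_J|c_J|\le2^k.\tag{C1}$$

For $0\le j\le|J|$, let $I$ consist of the first $j$ elements of $J$. Define

$$H_{J,j}=\prod_{i\in I}\gamma_i\prod_{i\in J\setminus I}\Delta e_i,\qquad Q_{J,j}=\prod_{i\in J\setminus I}\frac{(\Delta e_i)^2}2.$$

The factors of $H_{J,j}$ are independent and centered. Their covariances with $A_i$ are $t$ for $i\in I$ and $\sigma$ otherwise. Writing $w_{J,j}=\sigma^{|J|-j}$, we obtain

$$\mathbb E[SH_{J,j}]=c_Jw_{J,j}t^j,\qquad\mathbb EH_{J,j}^2\le2^k\nu^jw_{J,j},\qquad\mathbb EQ_{J,j}=w_{J,j},\qquad 0\le Q_{J,j}\le1.$$

These are the properties used in P6–P8, with $(c,w_j)$ replaced by $(c_J,w_{J,j})$.

Run P6–P7 for each $J$, replacing $2\widehat w_j$ by $2^{k+1}\widehat w_{J,j}$, and call the resulting direction $\phi_J$. That argument uses only upper and lower bounds on $|c_J|$. If $|c_J|\ge c_{\min}$, considering the levels $j=1$ and $j=|J|$ therefore gives

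$$\|\phi_J\|\le C,\qquad\|\tau-\langle\tau,\phi_J\rangle\phi_J\|^2\lesssim r_1.\tag{C2}$$

### 3. Estimating a given coefficient

Let $\|\phi\|\le C$. Proceed as in P8, taking the maximum in (A16) over all $(J,j)$. Minimize over $t'\in[-C_2,C_2]$ and all vectors $(c_J')$ satisfying (C1). As in (A17), the true and fitted parameters satisfy

$$|c_Jt^j-c_J't'^j|\preceq(G\sigma^{|J|-j})^{-1/2}\qquad\text{for all }J,j.$$

This relation is symmetric, so label the two parameter sets with $|t|\ge|t'|$. Choose $J$ with $|c_J|\ge c_{\min}$. Put $l=|J|$, $d_j=c_Jt^j-c_J't'^j$, and $Z=\max(|t|,\sqrt\sigma)$. The identity

$$d_{j+1}-t'd_j=c_Jt^j(t-t'),$$

whose case $j=1$ appears in Anonymous (2027), gives

$$|t|^j\sigma^{(l-1-j)/2}\,|t-t'|\preceq Z(G\sigma)^{-1/2}\qquad(0\le j<l).$$

For $j=0$ or $j=l-1$, the left side is $Z^{l-1}|t-t'|$. Since $Z\le C$ and $l\le k$,

$$Z^{k-2}|t-t'|\preceq(G\sigma)^{-1/2}.$$

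Using $Z\ge\sqrt\sigma$ gives $(t-t')^2\preceq(G\sigma^{k-1})^{-1}$. Using $Z\ge|t-t'|/2$ gives $(t-t')^2\preceq(G\sigma)^{-1/(k-1)}$. Since $\zeta^2\preceq1/G\le r_1$, we have estimated $\langle\tau,\phi\rangle$ with error $\preceq\sqrt r$.

### 4. Selecting among the candidates

Apply Step 3 to each $\phi_J$. Let $\widetilde\tau_J$ be the estimated coefficient times $\phi_J$, clipped to $[-L,L]$. By (C2), some $J_0$ satisfies $\|\widetilde\tau_{J_0}-\tau\|^2\preceq r$.

For each difference $x$ of two candidates, construct $\phi_x$ as in (A13), with $G^{-\alpha/2}\le\sqrt r$ in place of $\widehat\varepsilon$. This choice gives $\delta\asymp G^{-\alpha/2}$, as that construction requires. On fresh folds, estimate $\langle\tau,\phi_x\rangle$ by Step 3 and each $\langle\widetilde\tau_J,\phi_x\rangle$ by a sample mean. Select the index $\widehat J$ that minimizes the largest discrepancy between these estimates.

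The discrepancy of $J_0$ is $\preceq\sqrt r$, and hence so is that of $\widehat J$. For $x=\widetilde\tau_{\widehat J}-\widetilde\tau_{J_0}$, it follows that

$$\|x\|^2/U(x)=\langle x,\phi_x\rangle\preceq\sqrt r.$$

By (A13), $\|x\|\preceq\sqrt r$, so $\|\widetilde\tau_{\widehat J}-\tau\|^2\preceq r$. There are boundedly many exceptional events, each of probability $O(\lambda^{-2})$. This proves (A8), and the median construction in P4 completes the proof of Theorem 3. ∎
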